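# The Critical Gain for Normalizing Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent network that shares normalization statistics across time defines them circularly: the statistics determine the activations from which they are computed. Online Normalization was proposed for this setting, but it has not been known whether the statistics are well defined or whether the method finds them. We show that there is an exact threshold. For sequences of length $T$ it is the gain $1/\cos(\pi/(T+1))$, measured relative to the smallest admissible standard deviation.

Below the threshold every causal network has unique statistics. A control process local to each neuron finds them one sample at a time. For smooth networks with sufficient input variance, a second process recovers the implicit gradient, and training converges at the usual rate of stochastic gradient descent. Above the threshold uniqueness fails, and approximate normalization is PPAD-hard, even for linear networks and a dataset of two sequences.

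## 1 Introduction

In a feedforward network, normalization is a *computation*. We measure the mean and variance of the first layer, normalize it, and continue to the next [1]. In a recurrent network with shared statistics, normalization is an *equation*. The first time step cannot be normalized without the statistics, and the statistics depend on the last time step.

This equation need not determine the network. Consider one neuron and two time steps, with normalizer inputs
$$x_1=2\xi,\qquad x_2=3y_1-7\xi,$$
and outputs $y_t=(x_t-\mu)/\sigma$. Let $\xi=\pm\sqrt{2/5}$ with equal probability. The statistics $(\mu,\sigma)=(0,1)$ give $y=(2\xi,-\xi)$. The statistics $(0,2)$ give $y=(\xi,-2\xi)$. Both outputs have zero mean and unit variance over samples and time.

Chiley et al. [2] introduced Online Normalization, which replaces batches with running estimators and controllers. They argued that it handles circular dependencies, and they trained recurrent language models with it. Their proofs concern time averages of one normalizer driven by given input streams. Three questions remain. Is there a single normalized network to be found? Does the online process find it? Does the backward pass produce its gradient?

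We answer these questions in terms of one number, the *critical gain*
$$\rho_T=\frac{1}{\cos\frac{\pi}{T+1}}. \tag{1}$$
It equals $2$ for two time steps and $\sqrt2$ for three, and it is about $1+\pi^2/(2T^2)$ for long sequences.

Below $\rho_T$ the answers are positive, for any causal architecture. The mean and standard deviation are Lagrange multipliers of a monotone problem, and local feedback finds them. Above $\rho_T$ the problem is as hard as computing a Nash equilibrium. Thus, unless PPAD has polynomial-time algorithms, access to the entire dataset and communication between all neurons cannot raise the threshold that an online normalizer already attains.

Complete proofs are in the appendix.

## 2 Related work

Normalizers for recurrent networks either remove the circular dependency or run through it.

Methods of the first kind change what is normalized. Laurent et al. [3] share statistics across time only on input-to-hidden connections. Cooijmans et al. [4] keep separate recurrent statistics for each time step, and report that averaging them degrades performance. Layer Normalization [5] uses no population statistics. Equilibrium models also avoid them [6].

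Methods of the second kind use statistics from earlier samples. They include Streaming Normalization [7] and Online Normalization [2]. We know of no earlier uniqueness, convergence or hardness theorem for the equation that these methods try to solve.

Convergence theory exists for acyclic dependencies. Lian and Liu [8] treat population normalization of a feedforward network as a nested expectation. The rate of stochastic gradient descent (SGD) is attainable for such problems [9, 10]. Shen and Chen [11] allow implicit inner equations that are assumed to be strongly monotone, and Dagréou et al. [12] also track an adjoint variable. Our final Lyapunov argument follows these two works. Our contribution there is to derive the required monotonicity for normalization and to determine where it ends.

Neuroscience studies related controllers under the name homeostasis. Harnack et al. [13] analyze their stability in recurrent networks, and Cannon and Miller [14] analyze joint control of mean and variance. Duong et al. [15] treat adaptive gains as multipliers for variance constraints in a whitening circuit.

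Several of our tools are established. Monotone equilibrium networks [16, 17] use monotonicity to solve for the activations of a single sample. Our forward process is a dual ascent, and its cocoercivity is an instance of a classical fact about strongly monotone problems [18]. For linear maps, our causal inequality is the Haagerup–de la Harpe bound [19]. Our criterion for linear networks adapts the separation argument for diagonal stability [20, 21]. Our reductions start from threshold games [22, 23].

## 3 Principles of circular normalization

We list the normalized activations of the unrolled network as a finite set of *sites*. Each site belongs to a *feature* $j\in\{1,\dots,N\}$, whose sites share statistics. It also belongs to a *stage* $t\in\{1,\dots,T\}$, $T\ge2$, which records when it is computed. A sample $\xi$ is an entire sequence. The arrays of normalizer inputs and outputs satisfy
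$$x=\Phi(y;\xi),\qquad y=\frac{x-\mu}{\sigma}. \tag{2}$$
Operations on arrays are pointwise, and per-feature quantities are repeated over the sites of the feature.

The map $\Phi$ contains everything except the normalizers: weights, learned gains and biases, activation functions, gates and memory cells. It is *causal*, meaning that stage $t$ of $x$ depends only on stages of $y$ before $t$. For any statistics $a=(\mu,\sigma)$, one forward pass therefore determines $y=y(a;\xi)$. We assume that $\Phi(0;\xi)$ is bounded. The basic example is
$$x_1=u_1,\qquad x_t=W\phi(y_{t-1})+u_t. \tag{3}$$

Give the sites positive weights $\pi_i$ that sum to one, and write
$$(v,w)=\sum_i\pi_iv_iw_i,\qquad \|v\|^2=(v,v).$$
Let $\omega_j$ be the total weight of feature $j$, and let $\langle v\rangle_j$ be the weighted average of $v$ over its sites. For per-feature quantities we write $(a,b)=\sum_j\omega_j\,a_j\cdot b_j$ and $|a|^2=(a,a)$. Unless stated otherwise, weights are equal within each feature. Then $\langle\cdot\rangle$ is the ordinary average, and the choice of $\omega$ affects only the analysis.

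### 3.1 Statistics as a fixed point

A normalizer needs a guard against division by zero. We use a floor on $\sigma$. Dividing $\Phi$ by the floor reduces it to one, and we work in these units.

A *normalization* is a choice of statistics that reproduces itself in every feature:
$$\mu=\mathbb E\langle x\rangle,\qquad \sigma=\max\Big\{1,\sqrt{\mathbb E\langle(x-\mu)^2\rangle}\Big\}. \tag{4}$$
Equivalently,
$$\mathbb E\langle y\rangle=0,\qquad \min\{\sigma-1,\;1-\mathbb E\langle y^2\rangle\}=0. \tag{5}$$
It is *exact* if $\mathbb E\langle y^2\rangle=1$ in every feature. An *$\epsilon$-normalization* has $\sigma\ge1$ and satisfies both equations in (5) to within $\epsilon$ in every feature.

### 3.2 The critical gain

A network has *gain* at most $\rho$ if $\Phi(\cdot\,;\xi)$ is $\rho$-Lipschitz for every $\xi$. We always assume finite gain. With uniform weights and a 1-Lipschitz $\phi$, network (3) has gain at most $\|W\|_2$.

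A network has *margin* $m\in(0,1]$ if, for all $y,\tilde y,\xi$,
$$\big(\Phi(y;\xi)-\Phi(\tilde y;\xi),\,y-\tilde y\big)\le(1-m)\|y-\tilde y\|^2. \tag{6}$$
For a general map, a Lipschitz bound gives a margin only when $\rho<1$. A causal map cannot return a perturbation to the stage where it started, and this allows a larger gain.

**Property 1.** *A network with gain $\rho<\rho_T$ has margin $1-\rho/\rho_T$. A network with a margin has exactly one normalization, for every data distribution.*

In the original units, any floor larger than $\|W\|_2\cos(\pi/(T+1))$ makes network (3) well defined.

### 3.3 Failure above the critical gain

For linear networks the margin is also necessary, apart from a boundary case. Let $\Phi(y;u)=Ky+u$ with $K$ causal, and define
$$\nu(K)=\inf_{\omega}\;\max_{\|d\|=1}(Kd,d).$$

**Property 2.** *If $\nu(K)<1$, the network has a margin for some $\omega$. If $\nu(K)>1$, there is a finite dataset with two distinct exact normalizations.*

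A single neuron $x_t=\rho y_{t-1}+u_t$ has $\nu=\rho/\rho_T$. Hence Property 1 is sharp for every $T$. We might still hope to find *some* normalization when there are several. This becomes intractable at the same threshold.

**Property 3.** *Consider network (3) with rational $W$ and a finite dataset of rational sequences.*

*(a) Let $\phi$ be the identity or ReLU, and let $\|W\|_2\le\rho_T$. An $\epsilon$-normalization can be computed in time polynomial in the input length, the largest input magnitude and $1/\epsilon$.*

*(b) For every $T\ge2$ and $\rho>\rho_T$, there is a constant $\epsilon>0$ for which finding an $\epsilon$-normalization is PPAD-hard. This holds with $\phi$ the identity, $\|W\|_2\le\rho$, and a dataset $\{u,-u\}$ with bounded entries. No $\epsilon$-normalization of these instances attains the floor.*

*(c) Remove the floor and ask for any $\sigma>0$ and $\mu$ with $|\mathbb E\langle y\rangle|\le\epsilon$ and $|\mathbb E\langle y^2\rangle-1|\le\epsilon$ in every feature. For a constant $\epsilon>0$, this is PPAD-hard for ReLU networks with $T=2$ and $\|W\|_2\le20$.*

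The mechanism in (b) is a cancellation. At gain $\rho_T$, a suitable input makes the output variance of a neuron insensitive to its own $\sigma$ to first order. Arbitrarily weak connections from other neurons then control that $\sigma$, and they can encode a general fixed-point problem.

## 4 Online Normalization in a closed loop

We consider two forms of the algorithm. Both process one sample per step, with decay factor $1-\gamma$.

The *control form* feeds the normalization errors directly into the statistics:
$$a\leftarrow a+\gamma\,c(a;\xi),\qquad c=\Big(\langle y\rangle,\;\tfrac12\big(\langle y^2\rangle-1\big)\Big). \tag{7}$$

For training, let $\Phi$ and a loss $\ell(y;\xi)$ depend on parameters $\theta$. Backpropagation runs through the stages in reverse, with $y'=\nabla_y\ell+(\partial_y\Phi)^\top x'$. Each feature keeps two backward states $\lambda=(\lambda^{(1)},\lambda^{(y)})$ and computes
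$$x'=\frac{y'-\lambda^{(1)}-\lambda^{(y)}y}{\sigma},\qquad \lambda\leftarrow\lambda+\gamma\big(\langle x'\rangle,\langle x'y\rangle\big). \tag{8}$$
The parameters follow
$$\theta\leftarrow\theta-\eta g,\qquad g=\nabla_\theta\ell+(\partial_\theta\Phi)^\top x'.$$
All updates are simultaneous. Gradients and adjoints on sites use the weighted inner product. With equal weights within features, this only rescales each feature's backward signals and states by a constant.

The *original form* consists of the per-feature updates of [2], with a sequence treated as one multi-component sample. In our notation,
$$\mu\leftarrow\mu+\gamma\sigma\langle y\rangle,\qquad \sigma^2\leftarrow\sigma^2\big(1+\gamma(\langle y^2\rangle-1)-\gamma^2\langle y\rangle^2\big), \tag{9}$$
$$x'=\frac{y'-py}{\sigma}-q,\qquad q\leftarrow q+\gamma\langle x'\rangle,\qquad p\leftarrow p+\gamma\langle(y'-py)y\rangle. \tag{10}$$
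Here $q$ and $p$ are $\gamma$ times the error accumulators of [2]. To first order in $\gamma$, (9) is (7) with the step multiplied by $\sigma$.

In both forms we use clamps in place of layer scaling. After each step the statistics are clamped to
$$\mathcal A=\{a:\ |\mu_j|\le R,\ 1\le\sigma_j\le R\},$$
and the backward states are clamped to $[-\Lambda,\Lambda]$. Initial states lie in these boxes.

**Formal properties.** Write $a^*$ for the normalization and $y^*=y(a^*;\xi)$. Samples are independent and identically distributed.

**Assumption 1.** *The network has gain $\rho$ and margin $m$, and $a^*\in\mathcal A$. The constant $M\ge\max\{R,\rho\}$ bounds every entry of $|y(a;\xi)|$ for $a\in\mathcal A$.*

Suitable $R$ and $M$ always exist when there is a margin (Appendix A). If normalizer inputs are bounded by $R$, we can take $M=\max\{2R,\rho\}$. Set
$$\kappa=\frac{m}{4M^2}.$$

**Property 4.** *Under Assumption 1, with fixed parameters and $\gamma\le\kappa$, process (7) satisfies*
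$$\mathbb E|a_n-a^*|^2\le(1-\kappa\gamma)^n|a_0-a^*|^2+\frac{3M^2}{\kappa}\gamma .$$

This requires no smoothness. Width and sequence length enter only through $m$ and $M$.

The ideal training objective is $F(\theta)=\mathbb E\,\ell(y^*;\xi)$. Its gradient passes through the solution of (4), so it involves a linear system that couples all features. The backward controllers solve this system without forming it.

**Assumption 2.** *Assumption 1 holds for all $\theta$ with the same site weights and constants, and $a^*(\theta)$ is interior to $\mathcal A$. The maps $\Phi$ and $\ell\ge0$ are $C^3$ in $(\theta,y)$. Where all $|y_i|\le M$, the loss and the derivatives of $\Phi$ and $\ell$ of orders one to three have norm at most $M$.*

In particular the floor is not attained, so $F$ is the loss under exact normalization. Let $\bar g_k$ be the conditional mean of the gradient estimate at step $k$, and let $\pi_{\min}$ be the smallest site weight.

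**Property 5.** *There are $\Lambda,P_1,P_2,P_3$, polynomial in $M$, $1/m$ and $1/\pi_{\min}$, with the following property. Under Assumption 2, train for $n$ steps with $\gamma=n^{-1/2}$ and $\eta=\gamma/P_1$. Then*
$$\frac1n\sum_{k<n}\mathbb E\Big[|\nabla F(\theta_k)|^2+|\bar g_k-\nabla F(\theta_k)|^2+|a_k-a^*(\theta_k)|^2\Big]\le\frac{P_2}{\sqrt n}$$
*in each of these cases:*

*(a) the control form, from any initial state;*

*(b) the original form, from any initial state, if $\rho\le1$;*

*(c) the original form, if $|a_0-a^*(\theta_0)|\le1/P_3$.*

The three terms measure stationarity, gradient bias and normalization error. Cases (a) and (c) cover every gain below $\rho_T$.

**Memory requirements.** Either form stores four scalars per feature and the activations of one sample. Each step uses one forward pass and one backward pass.

## 5 Examples

*Recurrent networks.* Take (3) with $\phi=\tanh$ and a smooth loss. Parametrize $W$ with three bounded derivatives so that $\|W\|_2\le\rho<\rho_T$. Suppose the inputs are bounded and each coordinate of $u_t$ has conditional variance greater than one given the past. Then the floor is not attained, and Property 5 applies. For orthogonal $W$ the margin is at least $1-1/\rho_T\ge2/(T+1)^2$. All constants are then polynomial in the sequence length and width.

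*Feedforward networks.* Let stages be layers, and let the map into layer $t$ have Lipschitz constant $L_t\ge1$. Give the sites of layer $t$ weights proportional to $(L_2\cdots L_t)^{-2}$. The gain is then at most one. Under the smoothness and variance conditions of Assumption 2, the original form converges from any initial state, with one decay factor for all layers. Beyond the dependence on $M$, its constants are polynomial in the number of sites and in $L_2\cdots L_T$.

*Discounted statistics.* Suppose a recurrent network has gain $\rho>1$ for uniform weights. Give stage $t$ weight proportional to $\rho^{-2t}$, including in the averages $\langle\cdot\rangle$. Inequality (11) below shows that the new gain is at most one. Hence every recurrent network of finite gain has a unique discounted normalization, and (7) finds it. The cost is that the statistics mostly reflect the first $O(1+1/\log\rho)$ steps.

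## 6 Conclusion

Normalization with shared statistics has an exact critical gain. Below it the normalized network is unique, and local controllers recover its statistics and its gradient. Above it even a linear network can have several normalizations, and finding any of them is PPAD-hard.

The threshold is a worst-case statement about statistics that respect the floor. A particular network above it may be easy to normalize on a particular dataset. Our training result requires smooth activations and an inactive floor. We also leave open whether the original form converges from every initial state when $1<\rho<\rho_T$.

## Appendix A. Existence and uniqueness

For two arrays $y,\tilde y$ and a fixed sample, write $\Delta y=y-\tilde y$ and $\Delta x=\Phi(y)-\Phi(\tilde y)$. Let $\vartheta=\pi/(T+1)$.

**Claim 1.** *A causal map with gain $\rho$ satisfies $(\Delta x,\Delta y)\le\rho\cos\vartheta\,\|\Delta y\|^2$.*

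*Proof.* Assume $\rho>0$. A subscript $t$ restricts a norm or inner product to stage $t$. Replacing $\tilde y$ by $y$ in stages $k,\dots,T$ does not change $\Phi(\tilde y)$ in stages $1,\dots,k$. Therefore
$$\sum_{t\le k}\|\Delta x\|_t^2\le\rho^2\sum_{t<k}\|\Delta y\|_t^2 .$$
In particular $\Delta x$ vanishes in stage one. Take any $b_2\ge\dots\ge b_T\ge b_{T+1}=0$. Multiplying by $b_k-b_{k+1}$ and summing over $k\ge2$ gives
$$\sum_{t=2}^Tb_t\|\Delta x\|_t^2\le\rho^2\sum_{t=1}^Tb_{t+1}\|\Delta y\|_t^2. \tag{11}$$
Choose
$$b_t=\frac{\sin t\vartheta}{\sin(t-1)\vartheta}=\cos\vartheta+\sin\vartheta\cot(t-1)\vartheta .$$
This sequence decreases to $b_{T+1}=0$. With the convention $1/b_1=0$, it satisfies $b_{t+1}+1/b_t=2\cos\vartheta$ for $1\le t\le T$. For $t\ge2$,
$$2(\Delta x,\Delta y)_t\le\frac{b_t}{\rho}\|\Delta x\|_t^2+\frac{\rho}{b_t}\|\Delta y\|_t^2 .$$
Sum over $t$ and apply (11). ∎

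**Claim 2.** *A network with a margin has exactly one normalization.*

*Proof.* Work in the Hilbert space of square-integrable functions $y(\xi)$, with inner product $\mathbb E(\cdot,\cdot)$. Let $\Pi$ be the projection onto the closed convex set
$$\mathcal B=\{y:\ \mathbb E\langle y\rangle_j=0,\ \mathbb E\langle y^2\rangle_j\le1\text{ for all }j\}.$$
In each feature, $\Pi$ subtracts the mean and then projects onto a ball. Thus $\Pi x=(x-\mu)/\sigma$ with $\mu,\sigma$ given by (4). By causality, normalizations correspond bijectively to solutions of $y=\Pi\Phi(y)$.

This equation says that $y\in\mathcal B$ and $\Phi(y)-y$ lies in the normal cone of $\mathcal B$ at $y$. For any $\tau>0$ it is therefore equivalent to
$$y=\Pi\big(y+\tau(\Phi(y)-y)\big).$$
By (6), the squared Lipschitz constant of the right side is at most $1-2\tau m+\tau^2(1+\rho)^2$. For small $\tau$ the map is a contraction. ∎

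Claims 1 and 2 prove Property 1.

We can now supply the constants in Assumption 1. Suppose $\|\Phi(0;\xi)\|\le C_0$. Since $\mathbb E\|y^*\|^2\le1$, we have $\mathbb E\|x^*\|^2\le(C_0+\rho)^2$. Hence we may take
$$R=2+(C_0+\rho)/\sqrt{\pi_{\min}} .$$
For $a\in\mathcal A$, equations (2) and (6) give
$$\|y\|^2\le(\sigma y,y)\le(1-m)\|y\|^2+(C_0+R)\|y\|.$$
Consequently
$$|y_i|\le\frac{C_0+R}{m\sqrt{\pi_{\min}}}. \tag{12}$$

**Claim 3.** *If $\nu(K)>1$, some finite dataset has two distinct exact normalizations.*

*Proof.* Fix $s$ with $1<s<\nu(K)$. Consider the vectors $\langle d\,(Kd-sd)\rangle\in\mathbb R^N$, where $d$ ranges over the Euclidean unit sphere. Their convex hull is compact. If it missed the nonnegative orthant, separation would give $\omega\ge0$ having negative dot product with all its points. By compactness we could make $\omega$ strictly positive. This would imply $\nu(K)\le s$.

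Hence there is a nonzero random array $d$, taking finitely many values, with
$$\mathbb E\langle d\,Kd\rangle_j=s_j\,\mathbb E\langle d^2\rangle_j,\qquad s_j\ge s,$$
for all $j$. We take $s_j=s$ where $d$ vanishes on feature $j$. Multiply $d$ by an independent random sign, and put $r=Kd-s_jd$ on feature $j$. Then $d$ and $r$ have mean zero, and $\mathbb E\langle rd\rangle_j=0$.

For small $\tau>0$, choose a mean-zero random array $v$ and numbers $\delta_j=O(\tau)$ such that, on feature $j$,
$$\mathbb E\langle vd\rangle_j=0,\qquad \mathbb E\langle v^2\rangle_j=1-\tau^2\mathbb E\langle d^2\rangle_j,\qquad \delta_jv=\tau r .$$
Where $r$ is not identically zero on the feature, take $v$ to be a multiple of $r$. Elsewhere take a multiple of a new independent sign, with $\delta_j=0$.

Set $y^\pm=v\pm\tau d$ and $\sigma_j^\pm=s_j\pm\delta_j>1$. Both arrays have zero mean and unit variance in every feature. Moreover,
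$$\sigma^+y^+-\sigma^-y^-=2\tau Kd=K(y^+-y^-).$$
Thus the single input $u=\sigma^\pm y^\pm-Ky^\pm$ produces $y^\pm$ under the statistics $(0,\sigma^\pm)$. These statistics differ because $y^+\ne y^-$. ∎

The other half of Property 2 is the definition of the margin.

## Appendix B. Properties of the forward process

We use Assumption 1 and write $C(a)=\mathbb E\,c(a;\xi)$.

**Claim 4.** *For two choices of statistics in $\mathcal A$ and the same sample,*
$$(\Delta a,\Delta c)\le-m\|\Delta y\|^2,\qquad |\Delta c|^2\le2M^2\|\Delta y\|^2 .$$

*Proof.* Subtract the two instances of $x=\mu+\sigma y$ and multiply by $\Delta y$. At every site,
$$\Delta x\,\Delta y=\Delta\mu\,\Delta y+\tfrac12\Delta\sigma\,\Delta(y^2)+\tfrac12(\sigma+\tilde\sigma)(\Delta y)^2 .$$
Sum with weights $\pi_i$. The first two terms on the right give $(\Delta a,\Delta c)$. The last gives at least $\|\Delta y\|^2$. The first inequality now follows from (6). The second follows from $|\Delta(y^2)|\le2M|\Delta y|$ and Jensen's inequality. ∎

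In particular, for $\gamma\le\kappa$, each step of (7) is nonexpansive for every sample.

**Claim 5.** *For $a\in\mathcal A$ and $e=a-a^*$,*
$$Q(a):=-(e,C(a))\ge\max\big\{\kappa|e|^2,\ m\,\mathbb E\|y-y^*\|^2\big\}.$$

*Proof.* Let $v_j=\mathbb E\langle y^{*2}\rangle_j\le1$, and take differences relative to $a^*$. Claim 4 gives
$$Q\ge m\,\mathbb E\|\Delta y\|^2+\tfrac12\sum_j\omega_j(1-v_j)\Delta\sigma_j .$$
If $v_j<1$, then $\sigma_j^*=1$ and $0\le\Delta\sigma_j\le M$. The second term is therefore at least $\kappa\sum_j\omega_j(1-v_j)\Delta\sigma_j^2\ge0$.

Next, $\Delta\mu+\Delta\sigma\,y^*=\Delta x-\sigma\Delta y$. Taking mean squares gives
$$\sum_j\omega_j\big(\Delta\mu_j^2+v_j\Delta\sigma_j^2\big)\le4M^2\,\mathbb E\|\Delta y\|^2 .$$
Combining the two bounds proves the claim. ∎

*Proof of Property 4.* Since $|y_i^*|\le M$ and $v_j\le1$,
$$\mathbb E|c(a^*;\xi)|^2\le1+\tfrac14(M^2+1)\le\tfrac32M^2 .$$
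Clamping does not increase the distance to $a^*$. Conditionally on the current state, Claims 4 and 5 give
$$
\begin{aligned}
\mathbb E|e_+|^2&\le|e|^2-2\gamma Q+4\gamma^2M^2\,\mathbb E\|\Delta y\|^2+3\gamma^2M^2\\
&\le|e|^2-\gamma Q+3\gamma^2M^2\\
&\le(1-\kappa\gamma)|e|^2+3\gamma^2M^2 .
\end{aligned}
$$
Iterate this inequality. ∎

*Proof of Property 3(a).* Assume $\epsilon\le1$ and put $s=1+\epsilon/2$. The network $\Phi/s$ has margin $m\ge1-1/s\ge\epsilon/3$. Statistics $a$ for $\Phi/s$ give the same outputs as statistics $sa$ for $\Phi$. In particular, $sa^*$ is an $\epsilon/2$-normalization of $\Phi$.

Treat the entire dataset as one sample, so that (7) is deterministic. By (12), $M$ is polynomially bounded. Claim 4 gives $|\Delta c|\le(2M^2/m)|\Delta a|$. It is therefore enough to reach
$$|a_n-a^*|\le\frac{\epsilon m\sqrt{\pi_{\min}}}{8M^2}.$$
Property 4 achieves half this error in polynomially many steps. Each step is nonexpansive, so rounding errors accumulate at most linearly, and polynomial precision suffices. ∎

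## Appendix C. Properties of training

We use Assumption 2. The letter $P$ denotes a polynomial in $M$, $1/m$ and $1/\pi_{\min}$. It may change between occurrences.

**Claim 6.** *There are $\lambda^*(\theta)$ and a linear map $G(\theta)$, with $(v,Gv)\ge\kappa|v|^2$, such that the backward pass (8) at $a=a^*$ satisfies*
$$\mathbb E\big(\langle x'\rangle,\langle x'y\rangle\big)=-G^\top(\lambda-\lambda^*).$$
*At $(a^*,\lambda^*)$ it gives $\mathbb Eg=\nabla F$. The functions $a^*$, $\lambda^*$ and $F$, and their first two derivatives, are bounded by $P$.*

*Proof.* Differentiating $\sigma y+\mu=\Phi(y)$ gives
$$(\sigma-\partial_y\Phi)\,dy=\partial_\theta\Phi\,d\theta-d\mu-y\,d\sigma. \tag{13}$$
By (6), the operator on the left has an inverse of norm at most $1/m$. Pointwise multiplication has bilinear norm at most $\pi_{\min}^{-1/2}$. Repeated differentiation therefore bounds the derivatives of $y$, $c$ and $\ell$ in $(\theta,a)$, up to order three, by $P$.

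Because $a^*$ is interior, $C(\theta,a^*)=0$. Put $G=-\partial_aC(\theta,a^*)$. Letting $e\to0$ in Claim 5 gives $(v,Gv)\ge\kappa|v|^2$. Let $f(\theta,a)=\mathbb E\ell$. The implicit function theorem and uniqueness give $\partial_\theta a^*=G^{-1}\partial_\theta C$. Define
$$\lambda^*=-(G^\top)^{-1}\nabla_af(\theta,a^*).$$
The derivative bounds follow from these formulas and $\|G^{-1}\|\le1/\kappa$.

Now let $\mathcal L=\ell-(\lambda,c)$, viewed as a function of $(\theta,a,\lambda)$. Equation (8) says that
$$(\sigma-\partial_y\Phi)^\top x'=\nabla_y\ell-\lambda^{(1)}-\lambda^{(y)}y .$$
Together with (13), this gives
$$\nabla_\theta\mathcal L=g,\qquad \nabla_a\mathcal L=-\big(\langle x'\rangle,\langle x'y\rangle\big).$$
At $a^*$ we have $\mathbb E\nabla_a\mathcal L=\nabla_af+G^\top\lambda=G^\top(\lambda-\lambda^*)$. At $(a^*,\lambda^*)$ we have
$$\mathbb Eg=\nabla_\theta f+(\partial_\theta a^*)^\top\nabla_af=\nabla F .\qquad∎$$

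Let $\zeta$ denote the backward state. In the control form, $\zeta=\lambda$. In the original form, $\zeta=(q,p)$, and (10) computes the same $x'$ as (8) with $\lambda=(\sigma q,p)$. Let $\zeta^*$ be the state corresponding to $(a^*,\lambda^*)$. Its first two derivatives are bounded by $P$. Choose $\Lambda$ to be a polynomial bound on its coordinates.

Put $e=a-a^*$ and $d=\zeta-\zeta^*$. For $\gamma\le1/2$, both forms have updates
$$a\leftarrow a+\gamma U+O(P\gamma^2),\qquad \zeta\leftarrow\zeta+\gamma V$$
before clamping. Here $U=c$ in the control form and $U=\sigma c$ in the original form. On the boxes, $U$, $V$ and $g$ are bounded by $P$ and are $P$-Lipschitz in $(a,\zeta)$. In particular,
$$|\bar g-\nabla F|\le P(|e|+|d|). \tag{14}$$

For a positive diagonal map $H$, write $(v,w)_H=(v,Hw)$. Set $\kappa_0=\kappa/(2M)$.

**Claim 7.** *In each case of Property 5 there are diagonal maps $H(\theta)$ and $H'(\theta)$, with $P$-Lipschitz entries in $[1/M,M]$, such that $X=|e|_H^2$ and $Y=|d|_{H'}^2$ satisfy*
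$$(e,\mathbb EU)_H\le-\kappa_0X,\qquad (d,\mathbb EV)_{H'}\le-\kappa_0Y+P\sqrt{XY}.$$
*In case (c), the first inequality is asserted only for $X\le r^2$, with $r=1/P$.*

*Proof.* We start with the forward inequality. In case (a), take $H=I$ and use Claim 5.

In case (b), take $H=I$ again. Expanding $x=\mu+\sigma y$ gives, at every site,
$$(\Delta x)^2=\sigma\tilde\sigma(\Delta y)^2+\Delta\mu^2+\Delta\sigma^2+2\Delta\mu\,\Delta(\sigma y)+\Delta\sigma\,\Delta\big(\sigma(y^2-1)\big).$$
Sum over sites, using $\rho\le1$ and $\sigma\tilde\sigma\ge1$. The result is $(\Delta a,\Delta(\sigma c))\le-\frac12|\Delta a|^2$. Take $\tilde a=a^*$ and average over samples.

In case (c), take $H=1/\sigma^*$ on both coordinates of each feature. Since $|C(a)|\le P|e|$,
$$(e,\sigma C(a))_H\le(e,C(a))+P|e|^3\le-\kappa|e|^2+P|e|^3 .$$
This proves the inequality in a neighborhood of radius $1/P$.

By Lipschitz continuity, it suffices to prove the backward inequality at $a=a^*$. In the control form, take $H'=I$ and use Claim 6. In the original form, $y'-py=\sigma^*(x'+q)$ and $\mathbb E\langle y\rangle=0$. Hence
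$$\mathbb EV=\mathbb E\big(\langle x'\rangle,\ \sigma^*\langle x'y\rangle\big).$$
With $H'=\operatorname{diag}(\sigma^*,1/\sigma^*)$, Claim 6 gives
$$(d,\mathbb EV)_{H'}=-\big(\lambda-\lambda^*,G^\top(\lambda-\lambda^*)\big)\le-\kappa|d|^2\le-\kappa_0Y.\qquad∎$$

*Proof of Property 5.* Every summand is bounded by $P$, so we may assume that $n$ exceeds any fixed polynomial. We take $\eta\le\gamma$.

Clamping is a nearest-point projection in every diagonal norm. Taylor expansion of $a^*(\theta-\eta g)$ therefore gives
$$X_+\le(1+P\eta)\,\big|e+\gamma U+\eta\,\partial_\theta a^*g+O(P\gamma^2)\big|_H^2 .$$
The factor $1+P\eta$ accounts for the change in $H$. The same argument applies to $Y$. Taking conditional expectations and using Claim 7 and (14), we obtain
$$\mathbb EX_+\le(1-2\kappa_0\gamma+P\eta)X+P\eta\sqrt X\,|\bar g|+P\gamma^2+P\gamma J, \tag{15}$$
$$\mathbb EY_+\le(1-2\kappa_0\gamma+P\eta)Y+P\gamma\sqrt{XY}+P\eta\sqrt Y\,|\bar g|+P\gamma^2, \tag{16}$$
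$$\mathbb EF_+\le F-\tfrac\eta2|\nabla F|^2-\tfrac\eta2|\bar g|^2+P\eta(X+Y)+P\gamma^2 . \tag{17}$$
Here $J=0$ in cases (a) and (b), and $J$ is the indicator of $X>r^2$ in case (c). For (17) we used $2\nabla F\cdot\bar g=|\nabla F|^2+|\bar g|^2-|\bar g-\nabla F|^2$.

Fix one $P\ge1$ for (15)–(17). Put $\beta=\kappa_0^2/P^2$ and $\Psi=F+X+\beta Y$. Young's inequality gives
$$\beta P\sqrt{XY}\le\kappa_0\beta Y+\tfrac14\kappa_0X,\qquad P(\sqrt X+\sqrt Y)|\bar g|\le\tfrac12|\bar g|^2+P^2(X+Y).$$
If $P_1\ge4P^2/(\kappa_0\beta)$, it follows that
$$\mathbb E\Psi_+\le\Psi-\tfrac\eta2\big(|\nabla F|^2+X+Y\big)+3P\gamma^2+P\gamma J. \tag{18}$$
The function $\Psi$ is nonnegative and polynomially bounded. Sum (18), divide by $n\eta/2$, and use (14). This proves cases (a) and (b).

For case (c) it remains to bound $\mathbb EJ$. Choose $P_3$ so that $X_0<r^2/4$. Increase $P_1$ and the polynomial lower bound on $n$ so that (15) gives
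$$\mathbb EX_+-X\le-\kappa_0\gamma r^2/4\qquad\text{whenever } r^2/4\le X\le r^2 .$$
Every step also satisfies $|X_+-X|\le P'\gamma$ for a polynomial $P'$, and we may assume $P'\gamma\le r^2/4$.

Suppose $X$ exceeds $r^2$. Consider its last entry into $[r^2/4,r^2]$ before this first happens. It enters at a value at most $r^2/2$, and exits above $r^2$ after some number $l$ of steps. The martingale increments over those steps must sum to at least $r^2/2+l\kappa_0\gamma r^2/4$. They are bounded by $2P'\gamma$. For a fixed time interval, Azuma's inequality bounds the probability by
$$\exp\Big(-\frac{(r^2/2+l\kappa_0\gamma r^2/4)^2}{8lP'^2\gamma^2}\Big)\le\exp\Big(-\frac{\kappa_0r^4\sqrt n}{16P'^2}\Big).$$
There are at most $n^2$ intervals. Since $s^5e^{-s}$ is bounded for $s\ge0$, the union has probability at most a polynomial times $n^{-1/2}$. Summing (18) now proves case (c). ∎

## Appendix D. Hardness above the critical gain

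We use the following result [23, Theorem 4.23]. A *threshold game* is given by a directed graph with in-degrees and out-degrees at most two. It is PPAD-complete to find values $\chi_v\in[0,1]$ such that, at every vertex,
$$\sum_{v'\to v}\chi_{v'}>0.6\ \Rightarrow\ \chi_v\le0.1,\qquad \sum_{v'\to v}\chi_{v'}<0.4\ \Rightarrow\ \chi_v\ge0.9 .$$

Let $\psi$ equal one on $(-\infty,0.45]$, equal zero on $[0.55,\infty)$, and be linear in between. It suffices to find real numbers $\chi_v$ with
$$\Big|\chi_v-\psi\Big(\sum_{v'\to v}\chi_{v'}\Big)\Big|\le0.01. \tag{19}$$
Indeed, clipping them to $[0,1]$ changes each sum by at most $0.02$ and gives a solution. We write $s_+=\max\{s,0\}$.

### D.1 A system of square roots

**Claim 8.** *There is an absolute constant $\tau>0$ with the following property. From a threshold game we can compute a matrix $A$ and a vector $b$ such that every $z\ge0$ satisfying*
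$$\Big|z_j-\sqrt{(b_j+(Az)_j)_+}\Big|\le\tau\qquad\text{for all }j \tag{20}$$
*has $\min_jz_j\ge1/2$ and yields a solution of the game. The entries of $A$ and $b$ come from a fixed finite set of rationals. Each row and column of $A$ has a bounded number of nonzero entries.*

*Proof.* The functions $s\mapsto\sqrt{l-s}$, for integers $l\ge8$, span a dense subspace of $C[0,7]$. To see this, suppose a signed measure annihilates them all. Its integral of $\sqrt{1-ws}$ is a power series in $w$ that vanishes at every $w=1/l$, hence identically. All binomial coefficients $\binom{1/2}{k}$ are nonzero, so all moments of the measure vanish. The measure is therefore zero.

For $k=0,1,2$, define
$$f_k(s)=\big(9-(1+\psi(s-k))^2\big)^2\in[25,64].$$
Fix finite rational combinations $\sum_lc_{kl}\sqrt{l-s}$ within $0.001$ of $f_k$ on $[0,7]$. Choose $\tau\le0.001$ with $\tau\sum_l|c_{kl}|\le0.001$ for each $k$.

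For a vertex $v$ of in-degree $k$, introduce variables $g_v$, $p_v$ and $r_{vl}$. Their equations in (20) are
$$r_{vl}\approx\sqrt{(l-s_v)_+},\qquad p_v\approx\sqrt{\Big(\sum_lc_{kl}r_{vl}\Big)_+},\qquad g_v\approx\sqrt{(9-p_v)_+},$$
where $s_v=\sum_{v'\to v}g_{v'}$.

Since all variables are nonnegative, $g_v\le3+\tau$ and $s_v\in[0,7]$. Hence $r_{vl}\ge1-\tau$, and $\sum_lc_{kl}r_{vl}$ is within $0.002$ of $f_k(s_v)$. Then $p_v$ is within $0.002$ of $\sqrt{f_k(s_v)}\in[5,8]$. Finally, $g_v$ is within $0.01$ of $1+\psi(s_v-k)$. All variables exceed $1/2$, and $\chi_v=g_v-1$ satisfies (19). ∎

### D.2 Linear networks

Fix $T$ and $\rho>\rho_T$, and write $w=\rho_T$. In this subsection the inner product on $\mathbb R^T$ is the average over time. Let $S$ be the delay, so $(Sy)_1=0$ and $(Sy)_t=y_{t-1}$.

The vector $d_t\propto\sin t\vartheta$ satisfies $w(S+S^\top)d=2d$. Scale it so that $v=(I-wS)d$ has norm one, and put $\Gamma=(I-wS)^{-1}$. Since also $v=-(I-wS^\top)d$,
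$$\Gamma v=d,\qquad \Gamma^\top v=-d,\qquad (d,Sd)=\|d\|^2/w,\qquad (v,d)=0. \tag{21}$$

Take $A$ and $b$ from Claim 8. For a small rational constant $h>0$, define
$$W=w\Big(I+\frac h2A\Big),\qquad \beta_j=1+\frac{h^2}2\|d\|^2b_j,\qquad u_j=\beta_jv-\sum_lW_{jl}\beta_lSv .$$
Here $u_j\in\mathbb R^T$ is the input sequence of feature $j$. Round the nonzero entries of $W$ and $u$ to rationals with error at most $h^3$. These entries take finitely many values over all games, so the rounded values can be fixed in advance. The instance consists of the rounded matrix, the rounded sequences $\pm u$, and $\epsilon=h^3$.

All $O(\cdot)$ bounds below are uniform over features and games, with constants depending only on $T$. The matrix $A$ has bounded absolute row and column sums. The gain is therefore $w+O(h)\le\rho$ for small $h$.

**Claim 9.** *For sufficiently small $h$, every $\epsilon$-normalization of this instance gives a solution $z=(\sigma-1)/h$ of (20).*

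*Proof.* Put $\delta_j=\sigma_j-1\ge0$. Let $o$ be the output of the unrounded network with input $u$ and statistics $(0,\sigma)$. We first remove the means, then bound $\delta$, and then expand the variances.

By linearity, the outputs of the rounded network are $\pm\hat o+k$, where $k$ is the response to $\mu$ alone. The recursion has $T$ steps and bounded row sums, and $\sigma\ge1$. Thus $o=O(1)$ and $\hat o=o+O(h^3)$.

Put $\alpha_j=\mu_j/\sigma_j$. Because the rounded matrix differs from $wI$ by $O(h)$ in absolute row sum,
$$k_j=-\alpha_j\sum_{i<T}(w/\sigma_j)^iS^i\mathbf 1+O\big(h\max_l|\alpha_l|\big).$$
The time average of the sum is at least one. The time average of $k_j$ is $\mathbb E\langle y\rangle_j$, which has magnitude at most $h^3$. At an index maximizing $|\alpha_j|$ this gives $\alpha=O(h^3)$. Hence $k=O(h^3)$, and (5) implies
$$\|o_j\|^2\le1+O(h^3),\qquad\text{and}\qquad \|o_j\|^2\ge1-O(h^3)\ \text{ if }\delta_j>h^3. \tag{22}$$

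Next, write $o_j=\beta_jv+\Delta_j$. The definition of $u$ gives
$$(\sigma_j-wS)\Delta_j=-\delta_j\beta_jv+r_j,\qquad r_j=\frac{wh}2\sum_lA_{jl}S\Delta_l. \tag{23}$$
Let $D=\max_j\delta_j/\sigma_j$. We have $\|(\sigma_j-wS)^{-1}\|=O(1/\sigma_j)$ and $\|\sigma_j-wS\|\le3\sigma_j$. For small $h$, (23) therefore gives $\Delta=O(D)$ and $r=O(hD)$. At an index $j$ attaining $D$, it also gives $\|\Delta_j\|\ge D/4$.

Suppose $D>h$. Take the inner product of (23) with $\Delta_j$ at this index. Claim 1 gives $w(S\Delta_j,\Delta_j)\le\|\Delta_j\|^2$, so
$$\delta_j\big(\|\Delta_j\|^2+\beta_j(v,\Delta_j)\big)\le O(hD^2).$$
Since $\delta_j\ge D$,
$$\|o_j\|^2-\beta_j^2=2\big(\|\Delta_j\|^2+\beta_j(v,\Delta_j)\big)-\|\Delta_j\|^2\le O(hD)-D^2/16 .$$
By (22), the left side is at least $-O(h^2)$. Thus $D=O(h)$ in all cases, and hence $\delta=O(h)$.

We can now expand $(\sigma_j-wS)^{-1}=\Gamma-\delta_j\Gamma^2+O(h^2)$. Equation (23) first gives $\Delta_j=-\delta_jd+O(h^2)$. Substituting this into $r_j$ gives
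$$\Delta_j=-\delta_jd+\delta_j^2\,\Gamma d-\frac{wh}2(A\delta)_j\,\Gamma Sd+O(h^3).$$
By (21),
$$(v,\Delta_j)=\|d\|^2\Big(-\delta_j^2+\frac h2(A\delta)_j\Big)+O(h^3).$$
Also $\|\Delta_j\|^2=\delta_j^2\|d\|^2+O(h^3)$. With $z=\delta/h$, we obtain
$$\|o_j\|^2=1+h^2\|d\|^2\big(b_j+(Az)_j-z_j^2\big)+O(h^3).$$

Compare this with (22). We always have $z_j^2\ge b_j+(Az)_j-O(h)$. Either the reverse inequality holds up to $O(h)$, or $z_j\le h^2$. In both cases
$$z_j^2=(b_j+(Az)_j)_++O(h).$$
Thus (20) holds with error $O(\sqrt h)$, which is at most $\tau$ for small $h$. ∎

Claims 8 and 9 recover a solution of the game from any $\epsilon$-normalization. They also give $\sigma_j\ge1+h/2$ for every feature. This proves Property 3(b).

### D.3 Networks without a floor

*Proof of Property 3(c).* For each vertex of the game, introduce the equations
$$p_v=\Big(0.55-\sum_{v'\to v}\chi_{v'}\Big)_+,\qquad q_v=(1-10p_v)_+,\qquad \chi_v=(1-q_v)_+ .$$
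Together they say $\chi_v=\psi(\sum_{v'\to v}\chi_{v'})$. A solution with sufficiently small constant error therefore satisfies (19). The system has the form $z=(b-Az)_+$, with $A,b\ge0$ and all row and column sums of $A$ at most $10$.

Use the network
$$x_1=hb,\qquad x_2=2A\,(y_1)_+-hb+\xi\mathbf 1,$$
with $\xi$ uniform on the list $(-2,0,0,2)$, and take $\epsilon=h^2$. Its recurrent matrix has norm at most $20$.

The vector $r=(y_1)_+$ does not depend on $\xi$. Put $s=hb-Ar$. Feature $j$ has mean $(Ar)_j$ and variance $1+s_j^2$. Any statistics meeting the required accuracy therefore satisfy
$$\frac{1+s_j^2}{\sigma_j^2}=1+O(h^2),\qquad r_j=\frac{(s_j)_+}{\sigma_j}+O(h^2).$$
The first equation gives $\sigma_j\ge1/2$ for small $h$. Since $s\le hb$, the second gives $r=O(h)$. Hence $s=O(h)$ and $\sigma=1+O(h^2)$. The vector $z=r/h$ then satisfies
$$z=(b-Az)_++O(h).$$
For a sufficiently small constant $h$, it solves the game. ∎
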